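\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dbf}{\mathrm{dbf}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Overrun Isolation at Near-Full Utilization for Light Implicit-Deadline Mixed-Criticality Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tolerance limit lets a component of a mixed-criticality system absorb a given number of overruns before any low-criticality task elsewhere is dropped. In this paper we ask how much capacity this isolation has to cost, for implicit-deadline dual-criticality sporadic tasks on one preemptive processor. Let $U^L$ and $U^H$ be the utilizations of the two modes, $K$ the largest extra utilization that the tolerance limits admit, and $u$ the largest utilization of a high-criticality task. We give a scheduler that is correct whenever $\max\{U^L,U^H\}+K+\eps\le1$, where $\eps=O(u\log^3(2/u))$ for arbitrary periods and $\eps=4u$ for harmonic periods. It serves tolerated overruns at fractional rates; a variant without fractional rates needs $2K$ in place of $K$. No scheduler can lower the coefficient of $K$ in either mode, or achieve $\eps=o(u)$. If low-criticality tasks have components of their own and $U^H\le U^L$, the test is exact up to $\eps$. Even with no tolerance, the classical utilization bound of $3/4$ thus rises to $1$ as $u$ tends to zero. Finally, suppose that execution times are independent, that the mean total utilization and $U^H$ are at most $1-\gamma$, and that $u\le\gamma^2/250$. Then all critical deadlines can be guaranteed while each low-criticality job is lost with probability $e^{-\Omega(\gamma^2/u)}$, up to factors logarithmic in $1/\gamma$ and in the period ratio. The order of this exponent is optimal for small $\gamma$.
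\end{abstract}

\section{Introduction}
\label{sec:intro}

Embedded platforms now routinely host software of different criticality from different suppliers. The integrator of such a platform wants two things. A component that exceeds its expected execution time should not disturb the others, and the processor should not be much larger than the workload requires.

Vestal's model~\cite{Vestal} addresses the second wish. Each high-criticality ($HC$) task has an optimistic and a pessimistic Worst-Case Execution Time (WCET), and low-criticality ($LC$) tasks may be dropped once an optimistic estimate is overrun. Let $U^L$ be the utilization of all tasks under the optimistic estimates, and $U^H$ that of the $HC$ tasks under the pessimistic ones. One would like $\max\{U^L,U^H\}\le1$ to suffice. For implicit deadlines, Earliest Deadline First with Virtual Deadlines (EDF-VD) succeeds when $\max\{U^L,U^H\}\le3/4$, and no online scheduler has a better bound over all task sets~\cite{EDFVD}.

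That guarantee offers no isolation, since a single overrun can stop every $LC$ task. Gu, Easwaran, Phan and Shin~\cite{GEPS} therefore gave each component a \emph{tolerance limit}, the number of its tasks that may overrun without any effect on other components. They derived demand-based tests and proposed to use the largest limit that passes. In their experiments schedulability falls as the limit grows. This leaves the central question open: how much of that loss is the true price of isolation, and how much is due to the scheduler and its analysis?

\textbf{Contributions.} We study this question for implicit-deadline sporadic tasks with two criticality levels on one preemptive processor. Let $K$ be the largest additional utilization that the tolerance limits admit, and let $u$ be the largest utilization of a $HC$ task. Our results are of interest when the $HC$ tasks are light, that is, when $u$ is small. The $LC$ tasks may be of any size.
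\begin{enumerate}
\item We give a scheduler that is correct whenever
\[
\max\{U^L,U^H\}+K+\eps\le1 .
\]
Here $\eps=O(u\log^3(2/u))$ for arbitrary periods and any number of components, and $\eps=4u$ for harmonic periods (Theorem~\ref{thm:flat}). The scheduler serves tolerated overruns at fractional rates. Without such rates it needs $2K$ in place of $K$.
\item For no scheduler can the coefficient of $K$ be lowered in either mode, or $\eps$ be made $o(u)$. If all $LC$ tasks are in $LC$ components and $U^H\le U^L$, the test is exact up to $\eps$ on every system (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). In contrast, the run-time rule of~\cite{GEPS} can need a margin of order $\sqrt K$, however its deadlines are tuned (Theorem~\ref{thm:revert}).
\item Under hierarchical scheduling with dual-rate interfaces, the test holds with one $\eps$ per $HC$ component, at any depth. For such interfaces a loss proportional to the number of components is unavoidable (Section~\ref{sec:hier}).
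\item If execution times are independent and $u$ is small relative to the square of the spare capacity, the processor can be sized by the larger of $U^H$ and the \emph{mean} total utilization. All $HC$ deadlines are still guaranteed, and the loss probability of a $LC$ job decays exponentially in $1/u$ (Theorems~\ref{thm:prob} and~\ref{thm:problow}).
\end{enumerate}
For example, with harmonic periods, $u\le0.01$ and pessimistic WCETs twice the optimistic ones, any four overrunning tasks are tolerated at utilization $0.94$ in both modes.

Two ideas are involved. First, we spread the tightened deadlines over the whole period, even among identical tasks. Second, a tolerated overrun is neither served at once nor postponed to its actual deadline. It is paced, so that it uses no more than its own utilization on either side of a later mode switch.

\textbf{Related Work.} EDF-VD~\cite{EDFVD} tightens all $HC$ deadlines by one factor. Its test depends only on total utilizations, so it gains nothing when tasks are light. Ekberg and Yi~\cite{EkYi} and Easwaran~\cite{Eas} tune the deadlines task by task with demand-based heuristics. Our two demand functions are simplified forms of those in~\cite{EkYi}; what we add is a proof that both can be made almost equal to their utilizations at once. Bounded numbers of overruns have also been studied under fixed priorities~\cite{Robust}. Other studies switch modes task by task~\cite{FMC,ADAPT} or share an overrun budget among tasks~\cite{Hu,GuE}. To our knowledge, none of these gives a utilization bound that tends to one, or a lower bound on the cost of a tolerance limit. Probabilistic analyses~\cite{Guo,Masrur,Maxim,Kuttler} bound failure probabilities for a given task set, whereas we identify the range of loads in which $LC$ losses can be made to vanish.

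Several of our tools are borrowed. Promoting a job at a fixed time after its release comes from dual-priority scheduling~\cite{Dual}, and time-based mode changes appear in~\cite{ZS,AMCR}. Fractional rates are used as in MC-Fluid~\cite{Fluid}. The ordering in Lemma~\ref{lem:common} is in the spirit of two-machine flow-shop sequencing~\cite{Johnson}. Lemma~\ref{lem:round} is a weighted form of the iterated rounding of Beck and Fiala~\cite{BF} and Bohus~\cite{Bohus}.

\section{System Model}
\label{sec:model}

\subsection{Tasks and Components}
We use the model of~\cite{GEPS} with implicit deadlines. Task $\tau_i$ releases jobs at times $r\ge0$ that are at least $T_i$ apart, and a job released at $r$ has \emph{actual deadline} $r+T_i$. A job of a $LC$ task executes for at most $C_i^L$. A $HC$ task has two estimates $0<C_i^L<C_i^H\le T_i$, and its jobs execute for at most $C_i^H$. Execution times are known only on completion. We write
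\[
u_i^L=C_i^L/T_i,\qquad u_i^H=C_i^H/T_i,\qquad \delta_i=u_i^H-u_i^L .
\]
Let $U_L^L$ and $U_H^L$ be the sums of $u_i^L$ over the $LC$ and the $HC$ tasks, and let $U^L=U_L^L+U_H^L$. Let $U^H$ be the sum and $u$ the maximum of $u_i^H$ over the $HC$ tasks. Our sufficient conditions remain valid if $u\le1$ is only an upper bound. Logarithms are to base two unless indicated.

The tasks are partitioned into components. A $LC$ component contains only $LC$ tasks, and any other component is a $HC$ component. Each $HC$ component $\mathbb C$ has a tolerance limit $TL\in\mathbb N$. Let $K(\mathbb C)$ be the sum of the $TL$ largest values $\delta_i$ in $\mathbb C$, or of all of them if there are fewer. We set $K=\sum_{\mathbb C}K(\mathbb C)$.

\subsection{Execution Model}
A job \emph{overruns} when it has executed for $C_i^L$ without finishing. An \emph{idle instant} is a time at which all jobs released earlier have finished or been dropped. A component has an \emph{External Mode Switch} (EMS) when $TL+1$ of its tasks have had an overrun since the last idle instant.

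\begin{definition}
A scheduler is \emph{correct} if it always meets the deadlines of all $HC$ jobs and of all protected $LC$ jobs. A $LC$ job is \emph{protected} if no EMS occurs from the last idle instant at or before its release up to and including its deadline.
\end{definition}

In~\cite{GEPS} a $LC$ task may also be dropped at the first overrun within its own component. Our scheduler does not use this permission. Our lower bounds place all $LC$ tasks in $LC$ components, where it does not apply. Both therefore hold in the model of~\cite{GEPS}.

The processor has unit speed, preemption is free, and jobs may share the processor at fractional rates. Appendix~\ref{app:nofluid} removes the last assumption.

\textbf{Scheduling Strategy.} Each $HC$ task is given a value $D_i^L\in(0,T_i)$, and $D_i^L=T_i$ for $LC$ tasks. A job released at $r$ has \emph{tightened deadline} $r+D_i^L$. It is \emph{normal} when released, and may later become \emph{paced} or \emph{urgent}.
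\begin{itemize}
\item[R1.] When a normal $HC$ job has executed for $C_i^L+\delta_iD_i^L$ without finishing, it becomes paced, provided that the values $\delta_i$ of the unfinished paced jobs, including this one, sum to at most $K$. Otherwise it stays normal. A paced job waits until its tightened deadline and then runs at rate $\delta_i$.
\item[R2.] A job that is unfinished and still normal at its tightened deadline is dropped if it is $LC$, and becomes urgent if it is $HC$. If R1 applies at the same instant, it is applied first.
\item[R3.] The capacity left by the paced jobs goes to the urgent job with the earliest actual deadline. If there is none, it goes to the normal job with the earliest tightened deadline.
\end{itemize}
These rules depend on the components only through $K$. If $K=0$, no job is ever paced.

\section{Utilization Test for Flat Scheduling}
\label{sec:flat}
In Section~\ref{sec:demand} we reduce correctness to two demand conditions. In Sections~\ref{sec:few} and~\ref{sec:arb} we construct tightened deadlines that satisfy both, and in Section~\ref{sec:test} we state the test.

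\subsection{Demand on Either Side of the Tightened Deadline}
\label{sec:demand}
Let $N(t,D,T)$ be the number of integers $j\ge0$ with $D+jT\le t$. It is nonincreasing in $D$ and in $T$. With sums taken over the $HC$ tasks, define
\begin{align*}
\dbf^L(t)&=\textstyle\sum_i C_i^L\,N(t,D_i^L,T_i),\\
\dbf^H(t)&=\textstyle\sum_i C_i^H\,N(t,T_i-D_i^L,T_i).
\end{align*}

\begin{lemma}
\label{lem:hc}
If $\dbf^H(t)\le(1-K)t$ for all $t>0$, then every $HC$ job meets its actual deadline.
\end{lemma}
\begin{IEEEproof}
A paced job has at most $\delta_i(T_i-D_i^L)$ work left, so it finishes in time. Suppose that an urgent job misses its actual deadline $d$. Let $t_0<d$ be the earliest time such that throughout $[t_0,d)$ some urgent job with actual deadline at most $d$ is pending. Such jobs receive at least $(1-K)(d-t_0)$ service in this interval, and one of them is unfinished at $d$.

By the choice of $t_0$, each of them became urgent at or after $t_0$. Task $\tau_i$ has at most $N(d-t_0,T_i-D_i^L,T_i)$ jobs with tightened deadline at least $t_0$ and actual deadline at most $d$. Hence $\dbf^H(d-t_0)>(1-K)(d-t_0)$, a contradiction.
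\end{IEEEproof}

\begin{lemma}
\label{lem:lc}
Suppose that $\dbf^L(t)\le(1-K-U_L^L)t$ for all $t>0$. If $s$ is an idle instant and no EMS occurs in $[s,d]$, then R2 is not applied in $(s,d]$. In particular, every protected $LC$ job meets its deadline.
\end{lemma}
\begin{IEEEproof}
Otherwise we may assume that R2 is first applied at $d$, to a job $J$, and that $s$ is the last idle instant before $d$. Let $\mathcal S$ be the set of tasks that have an overrun in $[s,d]$. As there is no EMS, $\sum_{\mathcal S}\delta_i\le K$. A paced job finishes by the next release of its task, so the sum in R1 always ranges over distinct tasks of $\mathcal S$. Thus the proviso of R1 never fails in $[s,d]$.

Let $t_0\in[s,d)$ be the earliest time such that throughout $[t_0,d)$ some normal job with tightened deadline at most $d$ is pending, and put $t=d-t_0$. The processor is fully busy in this interval. It serves only paced jobs and normal jobs with $[r,r+D_i^L]\subseteq[t_0,d]$. The first $C_i^L$ units of the latter jobs total at most $\dbf^L(t)+U_L^Lt$.

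All other service goes to tasks of $\mathcal S$. A normal job receives at most $\delta_iD_i^L$ of it, which we charge at rate $\delta_i$ to $[r,r+D_i^L)$. A paced job receives rate $\delta_i$ within $[r+D_i^L,r+T_i)$. For one task all these intervals are disjoint. So $\tau_i$ is charged at most $\delta_it$ within $[t_0,d)$, and $\mathcal S$ at most $Kt$.

Job $J$ has received strictly less than we have allowed for it. Either it has executed for less than $C_i^L$, or its task is in $\mathcal S$ and it has executed for less than $C_i^L+\delta_iD_i^L$. Therefore $t<\dbf^L(t)+(U_L^L+K)t$, a contradiction.
\end{IEEEproof}

\begin{definition}
The tightened deadlines are \emph{$\eps$-balanced} if, for all $t>0$,
\[
\dbf^L(t)\le(U_H^L+\eps)t\quad\text{and}\quad\dbf^H(t)\le(U^H+\eps)t .
\]
\end{definition}

The two inequalities pull each $D_i^L$ in opposite directions. However, if $x$ is uniform in $(0,1)$, then $N(t,xT,T)$ and $N(t,(1-x)T,T)$ both have mean exactly $t/T$. We look for fixed deadlines that reproduce this average for all $t$ at once.

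\subsection{Deadlines for Groups with a Common Period}
\label{sec:few}

\begin{lemma}
\label{lem:common}
If all $HC$ tasks have the same period $P$, there are tightened deadlines such that, for all $t\ge0$,
\begin{align*}
\dbf^L(t)&\le U_H^L\,t+uP\,\ind{t\ge P/2},\\
\dbf^H(t)&\le U^H t+uP\,\ind{t\ge P/2}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Number the $HC$ tasks by nonincreasing $u_i^H/u_i^L$. Put $f_j=\sum_{i\le j}u_i^L/U_H^L$ and $w=u/U^H$, and let $D_j^L=x_jP$ with
\[
x_j=\min\bigl\{f_j,\ \max\{1/2,\,f_j-w\}\bigr\}.
\]
The $x_j$ are nondecreasing, lie in $(0,1)$ and satisfy $f_j-w\le x_j\le f_j$. Moreover $x_j=f_j$ if $x_j<1/2$, and $x_j=f_j-w$ if $x_j>1/2$. Increasing $t$ by $P$ adds exactly $U_H^LP$ and $U^HP$ to the two functions. It thus suffices to consider $t=yP$ with $0\le y<1$.

If $x_j\le y$, then $f_j\le y+w\ind{y\ge1/2}$. This gives the first inequality, because $wU_H^L\le u$.

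For the second, let $j$ be the first index with $x_j\ge1-y$; if there is none, the demand is zero. By the ordering, the tasks after $j$ have total $HC$ utilization at most $U^H(1-f_j)$. Hence
\[
\dbf^H(t)/P=\textstyle\sum_{i\ge j}u_i^H\le u+U^H(1-f_j).
\]
This is at most $u+U^Hy$, since $f_j\ge1-y$. If $y<1/2$, then $x_j>1/2$. In that case $f_j\ge1-y+w$, and the term $u$ cancels.
\end{IEEEproof}

The absence of any excess for $t<P/2$ is what lets us add groups with very different periods.

\begin{lemma}
\label{lem:simple}
Let $U^H\le1$.
\begin{itemize}
\item[(a)] If any two distinct $HC$ periods differ by a factor of at least two, there are $4u$-balanced deadlines.
\item[(b)] If $u\le1/16$, there are $4\sqrt u$-balanced deadlines for arbitrary periods.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Apply Lemma~\ref{lem:common} to each period separately. The distinct periods $P\le2t$ sum to at most $4t$.

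(b) Let $\eta=\frac43\sqrt u\le\frac13$. Repeatedly take the smallest ungrouped period $P$, and group all ungrouped tasks with $T_i<(1+\eta)P$. Shorten their periods to $P$, keeping their WCETs, and apply Lemma~\ref{lem:common}. Shortening can only increase both demand functions, and it multiplies utilizations by at most $1+\eta$. The group periods differ by factors of at least $1+\eta$, so
\begin{equation}
\label{eq:geo}
\textstyle\sum_{P\le2t}P\le2t(1+\eta)/\eta .
\end{equation}
The deadlines are therefore $\eps$-balanced for $\eps=\eta+2u(1+\eta)^2/\eta\le(\frac43+\frac83)\sqrt u$.
\end{IEEEproof}

\subsection{Deadlines for Arbitrary Periods}
\label{sec:arb}
To improve on $\sqrt u$ we must stop rounding the periods. We instead round a distribution of deadlines, using the following lemma. Its proof is in Appendix~\ref{app:round}.

\begin{lemma}
\label{lem:round}
Suppose that each task has $m\ge2$ \emph{options}, that each option owns finitely many \emph{events}, and that all events are partitioned into ordered lists. Event $e$ has a weight $w_e>0$ and a scale $\alpha_e>0$. Suppose that $\sum w_e/\alpha_e$ over the events of any one option of task $i$ is at most $Sq_i$, where $q_i\le1$ and $\sum_iq_i\le m$. Let
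\[
h=\lceil4S(5+2\log_{4/3}m)\rceil .
\]
Then one can select, in polynomial time, one option per task so that in every nonempty prefix $F$ of every list the selected events weigh at most
\[
\frac1m\sum_{e\in F}w_e+h\max_{e\in F}\alpha_e .
\]
\end{lemma}

\begin{lemma}
\label{lem:polylog}
If $U^H\le1$, then $\eps$-balanced deadlines with $\eps=O(u\log^3(2/u))$ exist and can be found in polynomial time. If the ratios $C_i^H/C_i^L$ are bounded by a constant, then $\eps=O(u\log^2(2/u))$.
\end{lemma}
\begin{IEEEproof}
Let $m=\max\{2,\lceil U^H/u\rceil\}$. Then $U^H/m\le u$ and $m\le2/u$, and $m$ is at most one more than the number of $HC$ tasks. Let $S=2(4+\sum_{j=1}^{m-1}1/j)$ and take $h=O(\log^2m)$ from Lemma~\ref{lem:round}. Put $b_i=u_i^H$ and $a_i=\max\{u_i^L,b_i/m\}$. We bound $\dbf^L$ with $a_iT_i$ in place of $C_i^L$, noting that $\sum a_i\le U_H^L+u$.

\textbf{Groups and options.} For powers of two $P$ and $\rho$, a \emph{group} $G$ consists of the tasks with $T_i\in(P/2,P]$ and $b_i/a_i\in[\rho,2\rho)$. Let $R\le1+\log m$ be the number of values of $\rho$ that occur. For a nonempty group put
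\[
B_G=\textstyle\sum_{G}b_i,\qquad\theta=\min\{1/2,\ 8hu/B_G\}.
\]
The options of a task in $G$ are $D_i^L=xT_i$, where
\[
x=\theta+(1-2\theta)\frac{o}{m+1},\qquad o=1,\dots,m .
\]
They are symmetric about $1/2$. Let $\Phi(y)$ be the fraction of options with $x\le y$, which is also the fraction with $1-x\le y$. With $\kappa=1+1/m\le3/2$ we have
\begin{align}
\Phi(y)&\le\kappa\max\{0,\,y-\theta/2\}&&(0\le y\le1/4),\label{eq:small}\\
\Phi(y)&\le\kappa(y+\theta)&&(0\le y\le1).\label{eq:all}
\end{align}
Both are immediate if $\theta=1/2$, if $y<\theta$ or if $y>1-\theta$. Otherwise $\Phi(y)\le\kappa z$, where
\[
z=\frac{y-\theta}{1-2\theta}=y+\theta\,\frac{2y-1}{1-2\theta}.
\]
The last fraction is at most $1$, and at most $-1/2$ if $y\le1/4$.

\textbf{Events.} For $j=0,\dots,m-1$, option $x$ of $\tau_i$ owns
\begin{itemize}
\item an $L$-event of weight $a_iT_i$ at time $(j+x)T_i$, and
\item an $H$-event of weight $b_iT_i$ at time $(j+1-x)T_i$.
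\end{itemize}
An event is \emph{early} if its time is less than $T_i/4$. The early $L$-events of a group form one list, with scale $uP/\rho$. Its early $H$-events form another, with scale $uP$. The other $L$-events of all tasks form one common list, and so do the other $H$-events. In a common list, an event at time $s$ has scale $us$. All lists are sorted by time.

Let $q_i=b_i/u$. The ratio of weight to scale is at most $q_i$ for an early event, at most $4q_i$ for any other event with $j=0$, and at most $q_i/j$ for $j\ge1$. So Lemma~\ref{lem:round} applies, and we use the options it selects.

Fix $t>0$ and one of the two demand functions. Write $c_i=a_i$ for $\dbf^L$ and $c_i=b_i$ for $\dbf^H$, and let $c_G=\sum_Gc_i$. Since $\sum_Ga_i\ge B_G/(2\rho)$, in both cases the scale $\alpha_G$ of the early list of $G$ satisfies
\[
\alpha_G\le uP\quad\text{and}\quad\alpha_G\le2uPc_G/B_G .
\]

\textbf{Case 1} (groups with $P>8t$). Here $t<T_i/4$, so only early events contribute. If $t<\theta P/2$, there are none up to time $t$. Otherwise $\theta<1/4$, so $\theta=8hu/B_G$, and also $t\ge\theta T_i/2$. By~\eqref{eq:small} and Lemma~\ref{lem:round}, the demand of $G$ is at most
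\begin{align*}
&\kappa\textstyle\sum_Gc_i(t-\theta T_i/2)+h\alpha_G\\
&\quad\le\kappa c_Gt-c_G\theta P/4+2huPc_G/B_G=\kappa c_Gt .
\end{align*}

\textbf{Case 2} (groups with $P\le8t$). By~\eqref{eq:all}, the demand of $G$ averaged over the options is at most
\[
\kappa\textstyle\sum_Gc_i(t+\theta T_i)\le\kappa c_Gt+12huP .
\]
The selected demand exceeds the average in three ways.
\begin{itemize}
\item The early list of each group adds at most $huP$.
\item The common list adds at most $hut$ in total. All its events up to time $t$ belong to groups of this case.
\item Deadlines with $j\ge m$ are in no list. Their number up to time $t$ is zero unless $T_i\le t/m$, and differs by at most one between options. They add at most $\sum_ic_it/m\le ut$.
\end{itemize}
The values $P$ of the groups in this case sum to at most $16Rt$.

We add the two cases and use $\kappa\sum c_i\le\sum c_i+u$ and $\sum a_i\le U_H^L+u$. This shows that the deadlines are $\eps$-balanced for
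\[
\eps=(208R+1)hu+3u=O(uR\log^2m).
\]
Both claims follow.
\end{IEEEproof}

\subsection{Schedulability Test}
\label{sec:test}

\begin{theorem}
\label{thm:flat}
Consider an implicit-deadline dual-criticality system on one processor, with any number of components and any tolerance limits. Let $\eps$ be one of the following:
\begin{itemize}
\item[(a)] $4u$, provided that distinct $HC$ periods differ by a factor of at least two;
\item[(b)] $4\sqrt u$;
\item[(c)] $c_0\,u\log^3(2/u)$, where $c_0$ is a suitable absolute constant.
\end{itemize}
If
\begin{equation}
\label{eq:test}
\max\{U^L,U^H\}+K+\eps\le1,
\end{equation}
then tightened deadlines for which R1--R3 form a correct scheduler can be computed in polynomial time.
\end{theorem}
\begin{IEEEproof}
Condition~\eqref{eq:test} implies $U^H\le1$, and $u\le1/16$ in case (b). So Lemma~\ref{lem:simple} or~\ref{lem:polylog} gives $\eps$-balanced deadlines. By~\eqref{eq:test} they satisfy the hypotheses of Lemmas~\ref{lem:hc} and~\ref{lem:lc}.
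\end{IEEEproof}

The deadlines do not depend on the $LC$ tasks or on the tolerance limits. A designer can therefore treat $1-\max\{U^L,U^H\}-\eps$ as a budget and divide it freely among the components. Checking~\eqref{eq:test} needs only sorting and addition, whereas the flat test of~\cite{GEPS}, as stated there, is exponential in the number of $HC$ components. Case (a) covers harmonic periods, and also sets such as $\{1,2,5,10,20,50,100\}$. The constant $c_0$ is large, so case (c) is an asymptotic statement.

\section{Utilization Test for Hierarchical Scheduling}
\label{sec:hier}

\subsection{Dual-Rate Interfaces}
Let the components be the leaves of a tree, each with its own scheduler. A \emph{dual-rate interface} $(\sigma^L,\sigma^H)$ entitles a component to rate $\sigma^H$ from any EMS in the system until the next idle instant, and to rate $\sigma^L$ at all other times. This is a fluid counterpart of the periodic interface of~\cite{GEPS}, with all components switching together.

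\subsection{Interface Generation}
A $LC$ component uses EDF and the interface $(U^L(\mathbb C),0)$. A $HC$ component uses R1--R3, with $K(\mathbb C)$ in place of $K$ and with $\eps$-balanced deadlines for its own tasks. Its interface is
\[
\bigl(U^L(\mathbb C)+K(\mathbb C)+\eps,\ \ U^H(\mathbb C)+K(\mathbb C)+\eps\bigr).
\]
The interface of an inner node is the sum of those of its children.

\begin{theorem}
\label{thm:hier}
Let the system and $\eps$ be as in Theorem~\ref{thm:flat}, with $p$ $HC$ components. The hierarchical scheduler is correct, at any depth, if $\max\{U^L,U^H\}+K+p\eps\le1$.
\end{theorem}
\begin{IEEEproof}
Both rates at the root are at most one, so all interfaces can be supplied. A $LC$ component receives its utilization until an EMS, so EDF meets its protected deadlines. Now consider a $HC$ component. The proof of Lemma~\ref{lem:lc} uses the processor speed only before an EMS, and holds with $\sigma^L$ in place of $1$. Hence protected jobs finish, and urgent jobs exist only between an EMS and the next idle instant. The proof of Lemma~\ref{lem:hc} then holds with $\sigma^H$ in place of $1$. Paced jobs are always served, because both rates are at least $K(\mathbb C)$.
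\end{IEEEproof}

The factor $p$ is inherent in these interfaces. Let each $HC$ component have $TL=0$ and one task with $T_i=1$, $C_i^L=u/2$ and $C_i^H=u$. If that task alone overruns, it needs $u/(2\sigma^L)+u/(2\sigma^H)\le1$, and hence $\sigma^L+\sigma^H\ge2u$. A $LC$ component needs $\sigma^L\ge U^L(\mathbb C)$. Summing over the components gives $U^L+U^H+pu/2\le2$. When $U^L=U^H$, a margin of $pu/4$ is thus necessary, while $4u$ suffices under flat scheduling.

\section{Analytical Evaluation}
\label{sec:eval}
The mechanism of~\cite{GEPS} was assessed by simulation, for offline schedulability and for the fraction of $LC$ jobs finished under random overruns. We prove bounds for the same two criteria.

\subsection{Limits on Offline Schedulability}

\begin{theorem}
\label{thm:lower}
The following conditions are necessary for the existence of any correct scheduler.
\begin{itemize}
\item[(a)] If all $LC$ tasks are in $LC$ components, then $U^L+K\le1$.
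\item[(b)] Let one component have $TL=k$ and $n>k$ tasks with $T_i=1$, $C_i^L=u/2$ and $C_i^H=u$. Let the only other component be a $LC$ task with period $\zeta\le u/2$. If $U^L\ge1-\gamma$, where $0\le\gamma\le1/4$, then
\[
U^H+(1-4\gamma)(K+u/2-\zeta)\le1 .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Release all tasks periodically. Let the tasks that define $K$ always execute for $C_i^H$, and all others for $C_i^L$. No EMS occurs, so a workload of utilization $U^L+K$ must be served.

(b) Let $\ell=U_L^L$. We may assume $\ell<1$ and $U^H\le1$. Then $\ell=U^L-U^H/2\ge1/2-\gamma$, so $\ell/(1-\ell)\ge1-4\gamma$.

Release the $LC$ task periodically from time $0$. Release one job of length $u$ of each $HC$ task at time $0$. These jobs must finish, so an EMS occurs at some time $t_E<1$. Let $W$ be the $LC$ service given by then. The $LC$ jobs with deadlines before $t_E$ are protected, so $W\ge\ell(t_E-\zeta)$. Also, $k+1$ of the $HC$ jobs have executed for $u/2$, so $t_E\ge W+K+u/2$. Together these give
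\[
W\ge\frac{\ell}{1-\ell}\,(K+u/2-\zeta).
\]
The $HC$ jobs finish by time $1$ only if $U^H+W\le1$.
\end{IEEEproof}

Suppose that all $LC$ tasks are in $LC$ components and $U^H\le U^L$. By part (a), no scheduler supports limits with $K>1-U^L$, while ours supports all limits with $K\le1-U^L-\eps$. Part (b) shows something less obvious. Tolerance also costs capacity in the $HC$ mode, because it delays the moment at which $LC$ work may be dropped.

\begin{corollary}
\label{cor:tight}
Let $c_1,c_2\ge0$, and let $f(u)\to0$ as $u\to0$. Suppose that every system with
\[
U^L+c_1K+f(u)\le1\quad\text{and}\quad U^H+c_2K+f(u)\le1
\]
has a correct scheduler. Then $c_1\ge1$, $c_2\ge1$ and $\limsup_{u\to0}f(u)/u\ge1/2$.
\end{corollary}
\begin{IEEEproof}
We use the systems of Theorem~\ref{thm:lower}(b), with $u\to0$ and $\zeta=u^2$.

If $c_1<1$, fix $c\in(c_1,1)$ and a small $K_0>0$. Let $K\to K_0$, $U^H\to1/2$ and $U^L=1-cK_0$. These systems eventually pass the test but violate (a).

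If $c_2<1$, fix $\gamma>0$ and $c$ with $c_2<c<1-4\gamma$, and fix $K_0\in(0,1/4]$ with $c_1K_0<\gamma$. Let $K\to K_0$, $U^H\to1-cK_0$ and $U^L=1-\gamma$. These systems eventually pass the test but violate (b).

Finally, fix $c\in(0,1/2)$. Let $k=0$, $u=1/(n+c)$ and $U^L=U^H=1-cu$. For large $n$ these systems violate (b) with $\gamma=cu$. They must fail the test, so $f(u)>cu$.
\end{IEEEproof}

In~\cite{GEPS}, as in~\cite{FMC}, a job that overruns reverts at once to its actual deadline and continues under EDF. Good deadlines alone cannot give Theorem~\ref{thm:flat} for this rule.

\begin{theorem}
\label{thm:revert}
Let $k\ge1$, $ku\le1/4$ and $g=\sqrt{ku}-ku$. There is a two-component system with $TL=k$, $K\le ku$, largest $HC$ utilization $u$ and $\max\{U^L,U^H\}\le1-g$ on which the flat scheduler of~\cite{GEPS} misses a $HC$ deadline, for every choice of tightened deadlines.
\end{theorem}
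\begin{IEEEproof}
Let $\zeta>0$ be small. The $HC$ component has $k$ long tasks with $T_i=1$, $C_i^L=\zeta$ and $C_i^H=u$. It also has short tasks of period $g$, with $u_i^H\le u$, $\sum u_i^H=1-g-ku$ and $\sum u_i^L=\zeta$. The $LC$ component is one task with period $1-\zeta$ and utilization $1-g-(k+1)\zeta$.

Release one job of the $LC$ task and of each long task at time $0$, and one job of each short task at time $1-g$. Every job takes its largest execution time. No EMS occurs before $1-g$. A long job that has executed for $\zeta$ has deadline $1$, and so waits for the $LC$ job. By time $1-g$ the long jobs have thus received only $O(k\zeta)$ service. The $HC$ work due in $[1-g,1]$ is at least
\[
ku-O(k\zeta)+(1-g-ku)g .
\]
For small $\zeta$ this exceeds $g$, because $g(g+ku)<ku$.
\end{IEEEproof}

The restriction to implicit deadlines is needed, as an example in the style of~\cite{Semi} shows. Take $TL=0$, very long periods, and three sets of tasks, each with total WCET $c$:
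\begin{itemize}
\item $LC$ tasks with relative deadline $1/2$;
\item $HC$ tasks with relative deadline $1$ and $C_i^L\to C_i^H$;
\item $HC$ tasks with relative deadline $1/2$ and $C_i^L\to0$.
\end{itemize}
In the limit each mode alone needs speed $2c$. Release the first two sets at time $0$, without overruns, and the third at time $1/2$. The $LC$ jobs are protected, so $3c\le1$ is necessary. For constrained deadlines, no bound on the loads of the two modes can therefore exceed $2/3$, however small the tasks are.

\subsection{Online Support for $LC$ Jobs}
We now let execution times be random. Fix any legal release times. Suppose that the execution times of the $HC$ jobs are independent, and that those of $\tau_i$ lie in $[0,C_i^H]$ and have mean at most $\mu_iT_i$, where $0<\mu_i\le u_i^H$. Let $\bar U=U_L^L+\sum_i\mu_i$. Let $T_{\max}$ and $T_{\min}$ be the extreme $HC$ periods.

A hard guarantee for the $HC$ tasks needs $U^H\le1$, and a workload whose mean utilization exceeds one must shed $LC$ work. For light tasks these are essentially the only obstacles.

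\begin{theorem}
\label{thm:prob}
Under these assumptions, let $\max\{\bar U,U^H\}\le1-\gamma$ and $u\le\gamma^2/250$, where $\gamma>0$. There are tightened deadlines, independent of the release times, for which R1--R3 with $K=0$ always meet all $HC$ deadlines and drop any given $LC$ job with probability at most
\[
\log\frac{96}{\gamma}\cdot\log\frac{4T_{\max}}{T_{\min}}\cdot\exp\Bigl(-\frac{\gamma^2}{57u}\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
Let $\eta=\gamma/12$ and $\hat u=(1+\eta)^2u$. From $(1+\eta)^3\le1/(1-\gamma/4)$, $\eta\le1/12$ and $u\le\gamma^2/250$ we get
\begin{equation}
\label{eq:const}
(1+\eta)^3(1-\gamma)\le1-\frac{3\gamma}4,\qquad\frac{4\hat u(1+\eta)}\eta\le\frac\gamma4 .
\end{equation}

\textbf{Deadlines.} Group the values $T_i/(1+\eta)$ as in Lemma~\ref{lem:simple}(b). A task in the group of period $P$ then has $(1+\eta)P\le T_i<(1+\eta)^2P$ and $C_i^H\le\hat uP$. Apply Lemma~\ref{lem:common} to each group, with period $P$ and execution times $\mu_iT_i$ and $C_i^H$. (Its proof allows these two to be equal.) Call the resulting deadlines $V_i$, and set $D_i^L=\eta P+V_i$.

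Since $T_i-D_i^L\ge P-V_i$, inequalities \eqref{eq:geo} and~\eqref{eq:const} give
\[
\dbf^H(t)\le\bigl((1+\eta)^2U^H+2\hat u(1+\eta)/\eta\bigr)t\le t .
\]
By Lemma~\ref{lem:hc}, all $HC$ deadlines are met.

\textbf{Overloaded intervals.} Consider a $LC$ job with deadline $d$. Let $W(t)$ be the total execution time of the $HC$ jobs with release at least $d-t$ and tightened deadline at most $d$. Every job that is urgent before $d$ has tightened deadline at most $d$. So before $d$, the processor serves a job with tightened deadline at most $d$ whenever one is pending. If the $LC$ job is dropped, the longest interval ending at $d$ in which such jobs are always pending gives a $t>0$ with
\begin{equation}
\label{eq:over}
W(t)>(1-U_L^L)t .
\end{equation}

\textbf{One range of lengths.} Fix a power of two $s$ and consider $t\in(s/2,s]$. Only groups with $\eta P<s$ contribute to $W(s)$. If there are none, \eqref{eq:over} fails. Otherwise let $P_s$ be the largest of their periods, and put
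\[
\lambda=\frac{\eta}{\hat u\min\{s,P_s\}},\qquad z_P=\lambda\hat uP .
\]
For these groups $z_P\le\max\{\eta,\eta P/s\}\le1$. Let $X$ be the execution time of a job of $\tau_i$ in the group of period $P$. Convexity and the bound $e^z-1\le z(1+z)$ on $[0,1]$ give
\[
\mathbb E\,e^{\lambda X}\le\exp\bigl(\lambda(1+z_P)\mu_iT_i\bigr).
\]
Let $M(t)$ be the sum of $(1+z_P)\mu_iT_i$ over the jobs counted in $W(t)$. By independence, $e^{\lambda(W(t)-M(t))}$ for $0\le t\le s$ is a nonnegative supermartingale that starts at $1$ and has finitely many steps.

A group contributes to $M(t)$ only if $\eta P<t$. By Lemma~\ref{lem:common}, it then contributes at most
\[
(1+z_P)\Bigl((t-\eta P)\textstyle\sum_i\mu_iT_i/P+\hat uP\,\ind{t\ge P/2}\Bigr),
\]
where the sum is over the group. The bound on $z_P$ gives $(1+z_P)(t-\eta P)\le(1+\eta)t$ and $1+z_P\le2$. Using \eqref{eq:geo} and~\eqref{eq:const},
\begin{align*}
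M(t)+U_L^Lt&\le\bigl((1+\eta)^3\bar U+4\hat u(1+\eta)/\eta\bigr)t\\
&\le(1-\gamma/2)t .
\end{align*}
Thus \eqref{eq:over} implies $W(t)-M(t)>\gamma s/4$. By the maximal inequality for nonnegative supermartingales, the probability that this happens for some $t\in(s/2,s]$ is at most
\[
e^{-\lambda\gamma s/4}\le e^{-E\max\{1,\,s/P_s\}},\qquad E=\frac{\gamma^2}{57u}>4 .
\]

\textbf{All ranges.} The group periods lie in at most $\log(4T_{\max}/T_{\min})$ intervals $(2^{j-1},2^j]$. Fix one, and consider the values $s$ for which $P_s$ lies in it. They exceed $\eta2^{j-1}$, so at most $1+\log(2/\eta)$ of them are at most $2^j$. Each of these contributes at most $e^{-E}$. The larger ones contribute at most $\sum_{l\ge1}e^{-2^lE}\le e^{-E}$ together. Since $2+\log(2/\eta)=\log(96/\gamma)$, the bound follows.
\end{IEEEproof}

\begin{theorem}
\label{thm:problow}
For $0<\gamma\le1/50$ and $0<u\le\gamma^2/250$, there is a system that satisfies the assumptions of Theorem~\ref{thm:prob} in which every scheduler that meets all $HC$ deadlines loses each $LC$ job with probability at least $\frac1{15}\exp(-288\gamma^2/u)$.
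\end{theorem}
\begin{IEEEproof}
Let $n$ be the least even integer with $n\ge1/(2u)$. Take $n$ $HC$ tasks whose jobs execute for $u/2$ or $u$ with equal probability, and one $LC$ task with execution time $1-\gamma-3nu/4$. All have period $1$ and release jobs at the integers. Then $\bar U=1-\gamma$ and $U^H\le1/2+2u\le1-\gamma$.

Let $Z$ be the number of jobs of length $u$ in a period, and let $j=\lfloor2\gamma/u\rfloor+1$. Then $j\le3\gamma/u\le n/8$. If $Z\ge n/2+j$, the work of the period exceeds $1$ and the $LC$ job is lost. For even $n$ and integers $0\le j\le n/8$, a sum of $n$ fair bits is at least $n/2+j$ with probability at least $\frac1{15}e^{-16j^2/n}$~\cite[Section 7.3]{MV}. Here $16j^2/n\le288\gamma^2/u$.
\end{IEEEproof}

\section{Conclusions}
For implicit-deadline dual-criticality tasks on one processor, isolation from overruns of total utilization $K$ needs a margin of at most $K+O(u\log^3(2/u))$ in each mode, when fractional rates are allowed. The coefficient of $K$ is optimal, and the second term is optimal up to its logarithms. With independent execution times and light $HC$ tasks, the mean load can take the place of $U^L+K$ at an exponentially small risk to $LC$ jobs and none to $HC$ jobs.

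We have not removed the logarithms for arbitrary periods, and we do not know whether that is possible. When $U^H>U^L$, or when $LC$ tasks inside $HC$ components may be dropped early, our test can be pessimistic on particular systems, and the exact region remains open. For a few heavy tasks, the demand-based tests of~\cite{GEPS} may accept systems that ours rejects.

\begin{thebibliography}{99}
\bibitem{Vestal} S. Vestal, ``Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance,'' in \emph{RTSS}, 2007.
\bibitem{EDFVD} S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie, ``The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems,'' in \emph{ECRTS}, 2012.
\bibitem{GEPS} X. Gu, A. Easwaran, K.-M. Phan, and I. Shin, ``Resource efficient isolation mechanisms in mixed-criticality scheduling,'' in \emph{ECRTS}, 2015; arXiv:2004.02400.
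\bibitem{EkYi} P. Ekberg and W. Yi, ``Bounding and shaping the demand of mixed-criticality sporadic tasks,'' in \emph{ECRTS}, 2012.
\bibitem{Eas} A. Easwaran, ``Demand-based scheduling of mixed-criticality sporadic tasks on one processor,'' in \emph{RTSS}, 2013.
\bibitem{Robust} A. Burns, R. I. Davis, S. Baruah, and I. Bate, ``Robust mixed-criticality systems,'' \emph{IEEE Trans. Computers}, vol. 67, no. 10, 2018.
\bibitem{FMC} G. Chen, N. Guan, D. Liu, Q. He, K. Huang, T. Stefanov, and W. Yi, ``Utilization-based scheduling of flexible mixed-criticality real-time tasks,'' \emph{IEEE Trans. Computers}, vol. 67, no. 4, 2018.
\bibitem{ADAPT} J. Lee, H. S. Chwa, L. T. X. Phan, I. Shin, and I. Lee, ``MC-ADAPT: Adaptive task dropping in mixed-criticality scheduling,'' \emph{ACM Trans. Embedded Computing Systems}, vol. 16, no. 5s, 2017.
\bibitem{Hu} B. Hu, K. Huang, P. Huang, L. Thiele, and A. Knoll, ``On-the-fly fast overrun budgeting for mixed-criticality systems,'' in \emph{EMSOFT}, 2016.
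\bibitem{GuE} X. Gu and A. Easwaran, ``Dynamic budget management with service guarantees for mixed-criticality systems,'' in \emph{RTSS}, 2016.
\bibitem{Guo} Z. Guo, L. Santinelli, and K. Yang, ``EDF schedulability analysis on mixed-criticality systems with permitted failure probability,'' in \emph{RTCSA}, 2015.
\bibitem{Masrur} A. Masrur, ``A probabilistic scheduling framework for mixed-criticality systems,'' in \emph{DAC}, 2016.
\bibitem{Maxim} D. Maxim, R. I. Davis, L. Cucu-Grosjean, and A. Easwaran, ``Probabilistic analysis for mixed criticality systems using fixed priority preemptive scheduling,'' in \emph{RTNS}, 2017.
\bibitem{Kuttler} M. K\"uttler, M. Roitzsch, C.-J. Hamann, and M. V\"olp, ``Probabilistic analysis of low-criticality execution,'' in \emph{WMC}, 2017.
\bibitem{Dual} R. Davis and A. Wellings, ``Dual priority scheduling,'' in \emph{RTSS}, 1995.
\bibitem{ZS} D. de Niz, K. Lakshmanan, and R. Rajkumar, ``On the scheduling of mixed-criticality real-time task sets,'' in \emph{RTSS}, 2009.
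\bibitem{AMCR} I. Bate, A. Burns, and R. I. Davis, ``Analysis-runtime co-design for adaptive mixed criticality scheduling,'' in \emph{RTAS}, 2022.
\bibitem{Fluid} J. Lee, K.-M. Phan, X. Gu, J. Lee, A. Easwaran, I. Shin, and I. Lee, ``MC-Fluid: Fluid model-based mixed-criticality scheduling on multiprocessors,'' in \emph{RTSS}, 2014.
\bibitem{Johnson} S. M. Johnson, ``Optimal two- and three-stage production schedules with setup times included,'' \emph{Naval Research Logistics Quarterly}, vol. 1, 1954.
\bibitem{BF} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Applied Mathematics}, vol. 3, 1981.
\bibitem{Bohus} G. Bohus, ``On the discrepancy of 3 permutations,'' \emph{Random Structures and Algorithms}, vol. 1, 1990.
\bibitem{Semi} K. Agrawal, S. Baruah, and A. Burns, ``Semi-clairvoyance in mixed-criticality scheduling,'' in \emph{RTSS}, 2019.
\bibitem{MV} J. Matou\v{s}ek and J. Vondr\'ak, \emph{The Probabilistic Method}, lecture notes, Charles University, 2008.
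\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}
Give each option a value in $[0,1]$, initially $1/m$. The values of each task will always sum to one. The \emph{load} of a set of events is the sum of their weights, each multiplied by the value of its option. We proceed in rounds until all values are $0$ or $1$, and then select the options of value $1$.

At the start of a round, call an option and its events \emph{live} if its value is fractional. Let $\nu>0$ be the number of live options, and put $\beta=4S\min\{1,m^2/\nu\}$. Call $w_e/\alpha_e$ the \emph{size} of $e$. Each option has size at most $S$, and all options together have size at most $Sm^2$. So the live events have total size at most $\beta\nu/4$.

Scan the live events of each list in order, and close a block as soon as its size reaches $\beta$. This gives at most $\nu/4$ closed blocks in all. A task with a live option has at least two, so there are at most $\nu/2$ such tasks.

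Consider all assignments of values in $[0,1]$ to the live options that preserve the sum of each task and the load of each closed block. They form a nonempty polytope, cut from the cube by at most $3\nu/4$ equations. Move to a vertex. At most $3\nu/4$ of its coordinates are fractional.

The live events of a prefix $F$ consist of closed blocks, whose load has not changed, and a remainder of size less than $\beta$. Each value changes by at most one. So the round changes the load of $F$ by at most $\beta\max_{e\in F}\alpha_e$.

Each round multiplies $\nu$ by at most $3/4$. Over the rounds with $\nu>m^2$, the values $\beta$ therefore sum to at most $4S\sum_{l\ge0}(3/4)^l=16S$. There are at most $1+2\log_{4/3}m$ other rounds, each with $\beta=4S$. The total is at most $h$, which proves the bound. There are logarithmically many rounds, each of which finds a vertex of an explicit polytope, so the procedure takes polynomial time. \hfill$\blacksquare$

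\section{Scheduling without Fractional Rates}
\label{app:nofluid}
Replace R1 by the following rule, so that no job is paced and only one job runs at a time.
\begin{itemize}
\item[R1$'$.] When a normal $HC$ job overruns, it is \emph{deferred}, provided that the values $\delta_i$ of the unfinished deferred jobs, including this one, sum to at most $K$. It remains normal, and its tightened deadline moves to $r+\max\{D_i^L,T_i/2\}$.
\end{itemize}

\begin{theorem}
Theorem~\ref{thm:flat} holds for R1$'$, R2 and R3 if $K$ is replaced by $2K$ in~\eqref{eq:test}.
\end{theorem}
\begin{IEEEproof}
In the proof of Lemma~\ref{lem:hc}, the urgent jobs now receive the whole processor in $[t_0,d)$. Those whose original tightened deadline is at least $t_0$ are counted by $\dbf^H(d-t_0)$. Any other was deferred before $t_0$ and is unfinished at $t_0$, so the values $\delta_i$ of these jobs sum to at most $K$. Such a job has $r+T_i/2\ge t_0$ and $r+T_i\le d$. Its remaining work is thus at most $\delta_iT_i\le2\delta_i(d-t_0)$. A miss would give $d-t_0<\dbf^H(d-t_0)+2K(d-t_0)$, so all $HC$ deadlines are met.

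Consequently the jobs in the sum of R1$'$ belong to distinct tasks, and its proviso never fails before an EMS. In the proof of Lemma~\ref{lem:lc}, define $t_0$ using the current tightened deadlines. These only increase, so every job served in $[t_0,d)$ was released at or after $t_0$. Service beyond $C_i^L$ goes only to jobs of tasks in $\mathcal S$ with $r+T_i/2\le d$. For $\tau_i$ it is at most $\delta_iT_iN(t,T_i/2,T_i)\le2\delta_it$. The unfinished job $J$ again makes the total bound strict, so $t<\dbf^L(t)+(U_L^L+2K)t$. This is a contradiction.
\end{IEEEproof}

\end{document}
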